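\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\VIF}{\mathrm{VIF}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Lower Bound On Quality Estimation Under A Relaxed Natural Scene Statistics Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Visual Information Fidelity (VIF) index depends on hidden local variances, so it must be estimated from the subband coefficients of an image. Venkataramanan and Bovik extended VIF from the Gaussian Scale Mixture (GSM) model to the Generalized GSM (GGSM) model, and left open the design of a fitting algorithm. Here, we prove a limit on every such algorithm. Suppose that \(N\) independent blocks are observed, and that only the law of the hidden multiplier is unknown. Under the GSM model, VIF can be estimated with error of order \(N^{-1/2}\). Under a GGSM of shape \(1/2<\alpha<2/3\), the worst-case error is at least \(N^{-(3\alpha-1)/2-o(1)}\), for every block size and scatter matrix. For scalar coefficients, we show that this exponent is attained, and that the rate \(N^{-1/2}\) returns when \(2/3<\alpha<1\).
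\end{abstract}

\section{Introduction}
Information-theoretic models of image quality start from a statistical description of natural images. The usual one is the Gaussian Scale Mixture (GSM) \cite{gsm}, in which a block of subband coefficients is a Gaussian vector times a hidden multiplier. Visual Information Fidelity (VIF) \cite{vif} compares the information carried by a distorted image and by its reference, given these multipliers. To describe references that are already impaired, the Generalized GSM (GGSM) \cite{ggsm} replaces the Gaussian by a Multivariate Generalized Gaussian Distribution (MGGD) of shape \(\alpha\).

Venkataramanan and Bovik \cite{vb} bounded VIF under the GGSM model and approximated it by matching moments. Both results take the multipliers as given, and the authors identified a fitting algorithm as the remaining obstacle. This raises the question of how accurate their approach could become, if the mutual informations were computed exactly and the best possible algorithm were found.

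Here, we show that for \(1/2<\alpha<2/3\), every algorithm converges more slowly in the worst case than is possible under the GSM model, by a power of the number of blocks. For scalar coefficients, we find the exact exponent for all \(1/2<\alpha<1\). To our knowledge, no rate of estimation was previously known for VIF under the GGSM model.

Our estimator is a Mellin cut-off estimator, of the kind used for multiplicative measurement errors in \cite{bg,bcj}. Its rate depends on how far mutual information can be continued to complex signal-to-noise ratios (SNRs), and most of our work goes into that question. Guo et al.\ \cite{gwsv} gave conditions under which the minimum mean-square error (MMSE) is real analytic in the SNR. The closest work is that of Zhang \cite{zhang}, who proved that a scalar input with a square-exponential moment has an analytic MMSE at zero SNR only if it is Gaussian. The obstruction there comes from complex zeros of the moment generating function, as it does here, and related contour integrals appear in \cite{mmse}. Our inputs have no square-exponential moment. For them, we bound the sector of bounded continuation in every dimension, and find its exact angle in the scalar case.

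\section{Visual Information Fidelity}
Consider one subband, with reference blocks \(\mathbf{C}_i=Z_i\mathbf{U}_i\in\mathbb{R}^M\) and distorted blocks \(\mathbf{D}_i=g\mathbf{C}_i+\mathbf{V}_i\), \(i=1,\dots,N\). Here \(\mathbf{U}_i\) is an MGGD vector of shape \(\alpha\), \(\mathbf{V}_i\sim\mathcal{N}(0,\sigma_v^2\mathbf{I})\), and the \(Z_i>0\) are identically distributed. All these variables are independent. The viewer sees each image through white Gaussian noise of variance \(\sigma_n^2\).

Let \(p=2\alpha\), and let \(\mathbf{X}\) have a density proportional to \(\exp(-\norm{\mathbf{x}}^p/p)\). We may write
\[
\mathbf{C}_i=\sigma_n\sqrt{S_i}\,\bS^{1/2}\mathbf{X}_i,
\]
where the scatter matrix \(\bS\) is positive definite with largest eigenvalue 1, and the local SNR \(S_i\) is a constant multiple of \(Z_i^2\).

For \(\mathbf{Y}=\sqrt{s}\,\bS^{1/2}\mathbf{X}+\mathbf{G}\), with \(\mathbf{G}\sim\mathcal{N}(0,\mathbf{I})\), let \(I(s)=I(\mathbf{X};\mathbf{Y})\). Let \(J(s)=\E\norm{\E[\mathbf{G}|\mathbf{Y}]}^2\), which is the trace of the Fisher information matrix of \(\mathbf{Y}\). By \cite{gsv}, \(2I'(s)\) is the MMSE of \(\bS^{1/2}\mathbf{X}\) given \(\mathbf{Y}\). Hence,
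\begin{equation}\label{eq:immse}
0\le 2sI'(s)=M-J(s)\le\min(M,Cs).
\end{equation}
Throughout, \(c\) and \(C\) are positive constants that may depend on the fixed parameters, and \(\asymp\) denotes equality up to such factors.

Assume that \(\tau=g^2\sigma_n^2/(\sigma_n^2+\sigma_v^2)\) lies in \((0,1)\). The VIF index of \cite{vb} is then \(\sum_i I(\tau S_i)/\sum_i I(S_i)\). If the \(S_i\) have law \(P\), it converges to
\[
\VIF(P)=\E I(\tau S)/\E I(S)\in[0,1].
\]

\begin{definition}
Fix \(L\ge1\), and let \(\mathcal{P}\) be the set of laws with \(\E S\le L\) and \(P(S\ge1)\ge1/2\). The minimax error is
\[
\mathcal{R}_N=\inf_{\widehat{\VIF}}\ \sup_{P\in\mathcal{P}}\E\big|\widehat{\VIF}-\VIF(P)\big|,
\]
where \(\widehat{\VIF}\) may use all the \(\mathbf{C}_i,\mathbf{D}_i\) and the true values of \(\alpha,\bS,g,\sigma_v,\sigma_n\).
\end{definition}

The conditions on \(P\) bound the signal power and keep the denominator away from zero. We supply the shape because the data need not determine it: an MGGD with \(\alpha<1\) is itself a GSM \cite{gomez}.

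\begin{theorem}\label{th:main}
Fix the parameters above, and let \(N\to\infty\).
\begin{enumerate}
\item[(a)] If \(1/2<\alpha<2/3\), then for every \(M\) and \(\bS\),
\[\mathcal{R}_N\ge N^{-(3\alpha-1)/2-o(1)}.\]
\item[(b)] If \(M=1\) and \(1/2<\alpha\le2/3\), then
\[\mathcal{R}_N=N^{-(3\alpha-1)/2+o(1)}.\]
\item[(c)] If \(M=1\) and \(2/3<\alpha<1\), or if \(\alpha=1\) and \(M\) is arbitrary, then \(\mathcal{R}_N\asymp N^{-1/2}\).
\end{enumerate}
\end{theorem}

Since \(I(s)^2\le Cs\), the finite-sum index differs from \(\VIF(P)\) by \(O(N^{-1/2})\) in mean, uniformly on \(\mathcal{P}\). So part (a) and all the upper bounds also hold with that index as the target.

The exponent arises from two angles. With \(q=p/(p-1)\), define
\begin{equation}\label{eq:angles}
\theta_*=\frac{\pi}{2}+\frac{\pi}{q},\quad \eta_*=\frac{\pi}{p},\quad\text{so that}\quad\frac{\theta_*}{2\eta_*}=\frac{3\alpha-1}{2}.
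\end{equation}
We will show that an oscillation of frequency \(\Omega\) in the law of \(\log S\) can move VIF by about \(e^{-\theta_*\Omega}\), while moving the law of the data by only about \(e^{-\eta_*\Omega}\). The angles coincide at \(\alpha=2/3\). Unless stated otherwise, \(1<p<2\) from now on.

\section{Multivariate Generalized Gaussian Distribution}
For \(\bz\in\mathbb{C}^M\) and \(s\ge0\), let
\begin{equation}\label{eq:m}
m(\bz,s)=\int_{\mathbb{R}^M}e^{\bz^T\mathbf{x}-s\mathbf{x}^T\bS\mathbf{x}/2-\norm{\mathbf{x}}^p/p}\,d\mathbf{x}.
\end{equation}
Rescaling \(\mathbf{x}\) by \(\sqrt s\) shows that \(m\) extends to an entire function of \((\bz,\log s)\). Rotating the radial variable through an angle \(\delta\) multiplies the three terms of the exponent by \(e^{\ii\delta}\), \(e^{2\ii\delta}\) and \(e^{\ii p\delta}\). The choice \(\delta=-\pi/4\) shows that \(m\) is smooth on \(\mathbb{C}^M\times\{\im s\ge0\}\), including at \(s=0\). It satisfies
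\begin{equation}\label{eq:heat}
\partial_s m=-\tfrac12\tr(\bS\nabla^2m).
\end{equation}

The density of \(\mathbf{Y}\) is a constant times \(e^{-\norm{\mathbf{y}}^2/2}m(\bz,s)\), where \(\bz=\sqrt s\,\bS^{1/2}\mathbf{y}\). Writing \(\bz=z\be\), with \(\be\) a real unit vector, we obtain
\begin{equation}\label{eq:J}
\begin{split}
J(s)&=\int_{\norm{\be}=1}\int_0^\infty\Xi\,dz\,d\be,\\
\Xi&=c_0\,\frac{z^{M-1}}{s^{1+M/2}}\,e^{-a(\be)z^2/(2s)}\,\frac{\mathbf{v}^T\bS^{-1}\mathbf{v}}{m},
\end{split}
\end{equation}
where \(c_0>0\), \(a(\be)=\be^T\bS^{-1}\be\) and \(\mathbf{v}=s\bS\nabla m-m\bz\). The integrand is meromorphic in \(z\). For small \(s\), its poles in a bounded region lie near the zeros of \(m_0(z)=m(z\be,0)\), an even function that does not depend on \(\be\). Our first result locates these zeros.

\begin{lemma}\label{lem:zeros}
(i) For every \(\beta>\pi/(2q)\), \(m_0\) has a zero with \(0<\arg z<\beta\). (ii) If \(M=1\), it has no zero with \(|\arg z|<\pi/(2q)\).
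\end{lemma}
\begin{proof}
(i) Suppose not, and assume without loss of generality that \(\beta<\pi/q\). By symmetry, \(\log m_0\) is holomorphic on \(|\arg z|<\beta\). We have \(|m_0(z)|\le m_0(|z|)\), and \(\log m_0(r)\sim r^q/q\) as \(r\to+\infty\). So the functions \(r^{-q}\log m_0(rz)\) have real parts locally bounded above, and by Vitali's theorem they converge to \(z^q/q\). Hence, \(m_0\) decays faster than any power on the rays of arguments \(\beta'\) and \(\pi-\beta'\), where \(\pi/(2q)<\beta'<\beta\).

Between these rays, rotate \eqref{eq:m} through \(\delta=\pi/2-\arg z\). Since \(|\delta|\le\pi/2-\beta'<\pi/(2p)\), this shows that \(m_0\) is bounded there. By the Phragm\'en--Lindel\"of principle, so is \(z^km_0(z)\) for every \(k\). The characteristic function of \(\mathbf{X}\) therefore decays faster than any power, and the density of \(\mathbf{X}\) is smooth. This is false at the origin.

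(ii) Let \(\arg z=\beta/q\) with \(0<\beta<\pi/2\). Rotating through \(\beta/p\) turns the exponent into \(-e^{\ii\beta}(|r|^p/p-|z|r)\), \(r\in\mathbb{R}\). The function in parentheses is convex. Taking its excess over its minimum as the variable \(t\), we find that \(m_0(z)\) is a nonzero multiple of \(\int_0^\infty\exp(-e^{\ii\beta}t)h(t)\,dt\), with \(h\) positive and decreasing. The imaginary part is \(-\int_0^\infty e^{-t\cos\beta}h(t)\sin(t\sin\beta)\,dt\), which is negative by comparison of successive half-periods.
\end{proof}

\section{Lower Bounds under the GGSM Model}
\subsection{Oscillations of the Fisher Information}
Each zero of \(m_0\) near the critical ray contributes a small oscillating term to \(J\) at low SNR.

\begin{lemma}\label{lem:poles}
Let \(0<\psi<\pi/2\). Suppose that \(m_0\) has distinct zeros \(z_1,\dots,z_K\) in \(\{|z|<R,\ 0<\arg z<\psi/2\}\), and none on its boundary. Then, as \(s\downarrow0\),
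\[
J(s)=J_0(s)+\sum_{n=1}^KJ_n(s)+O(e^{-cR^2/s}),
\]
with \(c\) independent of \(R\). The functions \(J_0,\dots,J_K\) are holomorphic for small \(s\) with \(\im s>0\), and continuous up to the positive axis. On \(0\le\arg s\le\theta\), the function \(J_0\) is bounded if \(\theta<\psi+\pi/2\). If \(\theta<2\arg z_n+\pi/2\), then uniformly there as \(s\to0\),
\begin{equation}\label{eq:Jn}
J_n(s)\sim c_ns^{k_n}\exp\Big(-\frac{z_n^2}{2s}-\frac{d_n}{\sqrt s}\Big),
\end{equation}
for some constants \(c_n\neq0\), \(k_n\) and \(d_n\).
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, the part \(z>R\) of \eqref{eq:J} is at most \(C\Pr(s\norm{\mathbf{X}}+\sqrt s\norm{\mathbf{G}}>R)^{1/2}\). This is \(O(e^{-cR^2/s})\), since \(p>1\).

Deform \([0,R]\) into the segment \([0,Re^{\ii\psi/2}]\) and a circular arc. For small \(s\), \(m\) is bounded away from zero on both. The arc contributes \(O(e^{-cR^2/s})\), since \(\cos\psi>0\). Let \(J_0\) be the contribution of the segment. It is bounded in the stated sector, where
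\[
|\Xi|\le C|s|^{-M/2}|z|^{M-1}(1+|z^2/s|)e^{-c|z^2/s|}.
\]
Let \(J_n\) be the contribution of a small circle about \(z_n\).

If \(z_n\) has multiplicity \(k\), the leading Taylor term of \(m(\cdot,0)\) at \(z_n\be\) is a multiple of \((\be^T(\bz-z_n\be))^k\). Put \(\varsigma=(\be^T\bS\be)^{1/2}\). Taylor's formula and \eqref{eq:heat} give the classical splitting of a zero under the heat flow:
\begin{multline*}
m(z_n\be+\sqrt s\,\boldsymbol{\xi},s)\\
=A(\varsigma\sqrt s)^k\big[\mathrm{He}_k(\be^T\boldsymbol{\xi}/\varsigma)+\sqrt s\,\Pi_{\be}(\boldsymbol{\xi})+O(s)\big].
\end{multline*}
This holds uniformly in \(\be\) and bounded \(\boldsymbol{\xi}\in\mathbb{C}^M\). Here \(A\ne0\), \(\Pi_{\be}\) is a polynomial depending continuously on \(\be\), and \(\mathrm{He}_k\) is the Hermite polynomial, whose roots \(\xi_1<\dots<\xi_k\) are real and simple.

So \(\Xi\) has simple poles at \(z_n+\sqrt s\,\varsigma\xi_l+sB_l(\be)+o(s)\), with \(B_l\) continuous. At each pole, \(s^{-(k-1)/2}\nabla m\) tends to a nonzero multiple of \(\be\). The residue is therefore
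\[
(A_l(\be)+o(1))\,s^{\frac{k+1-M}{2}}\exp\Big[-a(\be)\Big(\frac{z_n^2}{2s}+\frac{z_n\varsigma\xi_l}{\sqrt s}\Big)\Big],
\]
with \(A_l\) continuous and nonzero.

Let \(\Delta\) be the distance from \(\be\) to the top eigenspace of \(\bS\). Then \(a-1\asymp\Delta^2\) and \(\varsigma-1=O(\Delta^2)\). By symmetry, \(A_l\) is constant where \(\Delta=0\). Since \(\re(z_n^2/s)\ge c/|s|\), Laplace's method shows that the integral of each residue over \(\be\) has the form \eqref{eq:Jn}, with \(d_n=z_n\xi_l\). Finally, \(\re(z_n/\sqrt s)\ge c|s|^{-1/2}\), so the term \(l=1\) dominates the others.
\end{proof}

Next, we detect these terms by testing \(J\) against the wave packet \(\varphi(t)=e^{\Omega(\ii t-\epsilon t^2)}\). For real \(t\) and \(\eta\),
\begin{equation}\label{eq:packet}
|\varphi(t+\ii\eta)|=e^{-\Omega(\eta-\epsilon\eta^2+\epsilon t^2)}.
\end{equation}

\begin{lemma}\label{lem:packet}
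Let \(\theta_*<\theta<\pi\). For every sufficiently small \(\epsilon>0\), there is a real \(b\) such that, with \(s_t=e^{t-b}/\Omega\) and for all large \(\Omega\),
\begin{equation}\label{eq:pair}
\Big|\int_{\mathbb{R}}(M-J(s_t))\varphi(t)\,dt\Big|\ge e^{-\theta\Omega}.
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{lem:zeros}, there is a zero \(z_1\) with \(0<2\arg z_1<\theta-\pi/2\). Choose \(\psi\in(\theta-\pi/2,\pi/2)\) so that no zero has argument \(\psi/2\). List the zeros with \(0<\arg z<\psi/2\) as \(z_1,z_2,\dots\). Put \(\lambda_n=e^bz_n^2/2\), and fix \(b_0\) so that all \(|\lambda_n|\ge1\) for \(b\ge b_0\). The leading exponential in \(J_n(s_t)\varphi(t)\) is \(e^{-\Omega f_n(t)}\), where
\[
f_n(t)=\lambda_ne^{-t}-\ii t+\epsilon t^2.
\]
A similar phase governs the lognormal Laplace transform \cite{ajr}.

We first find its saddle point. Let \(W=2\epsilon t-\ii\). On the quadrant \(\re t>0\), \(\im t<1/(2\epsilon)\), the map \(t\mapsto t+\log W\) has a derivative with positive real part, so it is univalent. Its image is the region below height \(1/(2\epsilon)\) and to the right of the curve \(\log(1-2\epsilon v)+\ii(v-\pi/2)\), \(v<1/(2\epsilon)\). For \(\epsilon<1/(4\pi)\), this region contains every \(\log\lambda_n\).

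So \(f_n\) has a critical point \(t_n\), at which \(W_n=\lambda_ne^{-t_n}=2\epsilon t_n-\ii\) lies in the open fourth quadrant. It follows that
\[
0<\im t_n<\arg\lambda_n+\pi/2,\qquad 0<\re t_n\le\log|2\lambda_n|,
\]
where the last bound uses \(|W_n|\ge1-2\pi\epsilon\). Moreover,
\begin{equation}\label{eq:line}
f_n(t_n+u)-f_n(t_n)=W_n(e^{-u}-1+u)+\epsilon u^2.
\end{equation}
Let \(h_n=\re f_n(t_n)=2\epsilon\re t_n+\im t_n+\epsilon\re(t_n^2)\). For \(b\in[b_0,b_0+1]\) and small \(\epsilon\),
\begin{equation}\label{eq:h1}
h_1\le\arg\lambda_1+\pi/2+O(\epsilon)<\theta-\epsilon\theta^2.
\end{equation}

We now choose \(b\) to prevent cancellation. Each \(h_n\) is real analytic in \(b\), with derivative \(\re W_n\). If \(h_n\equiv h_l\), then \(\re t_n\equiv\re t_l\), so \(|W_n/W_l|\equiv|z_n/z_l|^2\). As \(b\to\infty\), the common real part of \(W_n\) and \(W_l\) diverges, while their imaginary parts stay bounded. Thus the ratio is 1, which forces \(W_n=W_l\) and \(n=l\). Avoiding a countable set, we may fix \(b\in[b_0,b_0+1]\) so that all the \(h_n\) are distinct.

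Apply Lemma \ref{lem:poles} with an admissible \(R>|z_1|\), so large that \(cR^2e^{b-t}+\epsilon t^2\ge4\) on \(\mathbb{R}\). Choose \(t_+\) beyond the finitely many relevant \(\re t_n\), with \(\epsilon t_+^2\ge4\). The range \(t>t_+\) and the remainder in Lemma \ref{lem:poles} contribute \(O(e^{-4\Omega})\) to \eqref{eq:pair}. So do the vertical segments at \(\re t=t_+\) in the following contour shifts.

For the term \(M-J_0\), shift to \(\im t=\theta\). By \eqref{eq:packet}, it contributes \(O(e^{-(\theta-\epsilon\theta^2)\Omega})\).

For \(J_n\), shift to \(\im t=\im t_n\). By \eqref{eq:Jn}, the integrand is \(e^{-\Omega\tilde f_n}\), where \(\tilde f_n-f_n\) is holomorphic and \(O(\Omega^{-1/2}e^{-\re t/2})\). So \(\tilde f_n\) has a nondegenerate critical point tending to \(t_n\). By \eqref{eq:line}, Laplace's method applies on the horizontal line through this point, and gives an integral of modulus \(e^{-(h_n+o(1))\Omega}\). The unique smallest \(h_n\) dominates all the other contributions by \eqref{eq:h1}, which proves \eqref{eq:pair}.
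\end{proof}

\subsection{Lower Bounds on Estimating VIF}
We use Le Cam's two-point bound \cite[Ch.~2]{tsybakov}. If \(P,P'\in\mathcal{P}\) give single-block distributions whose \(\chi^2\)-divergence is at most \(1/N\), then \(\mathcal{R}_N\ge c|\VIF(P)-\VIF(P')|\). A sufficient statistic for one pair of blocks is
\[
T=\mathbf{C}^T\bS^{-1}\mathbf{C}/\sigma_n^2=S\norm{\mathbf{X}}^2.
\]

\begin{proof}[Proof of the lower bounds in Theorem \ref{th:main}]
The function \(I\) is concave and not linear on \([0,1]\), so \(I(\tau)>\tau I(1)\). On the other hand, \(I(\tau s)/I(s)\to\tau\) as \(s\to0\). Hence, for a small \(s_1\), the laws \(P_1=\delta_1\) and \(P_2=\frac34\delta_1+\frac14\delta_{s_1}\) have different VIF. Perturbing \((P_1+P_2)/2\) by \(N^{-1/2}(P_1-P_2)/2\) gives \(\mathcal{R}_N\ge cN^{-1/2}\). This also holds for \(\alpha=1\).

For part (a), take \(\theta,\epsilon,b\) as in Lemma \ref{lem:packet}. Let \(P_\Omega\) be the law of \(s_t\) when \(t\) has the standard normal density \(\gamma\). Let \(\mu\) be the signed measure whose density in \(t\) is the real or the imaginary part of \(\Omega^{-2}\varphi'\). It has total mass zero, and \(|\mu|\le P_\Omega/4\) for large \(\Omega\). Integrating by parts and using \eqref{eq:immse} and \eqref{eq:pair}, one of the two choices satisfies
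\[
\Big|\int I\,d\mu\Big|\ge\tfrac14\Omega^{-2}e^{-\theta\Omega}.
\]

Let \(P=\frac34P_j+\frac14P_\Omega\), \(j\in\{1,2\}\). For large \(\Omega\), both \(P\) and \(P+\mu\) belong to \(\mathcal{P}\), and
\[
\VIF(P+\mu)-\VIF(P)=\frac{\int I(\tau s)\,d\mu-\VIF(P)\int I\,d\mu}{\int I\,d(P+\mu)}.
\]
As \(\Omega\to\infty\), \(\VIF(P)\to\VIF(P_j)\). These two limits differ, so for at least one \(j\), the right side has modulus at least \(c\Omega^{-2}e^{-\theta\Omega}\).

It remains to compare the data. The density of \(\log\norm{\mathbf{X}}^2\) is \(k(v)\propto\exp(Mv/2-e^{\alpha v}/p)\). For \(0<\eta<\eta_*\), we have \(|k(v-\ii\eta)|=Ck(v-d)\), where \(e^{-\alpha d}=\cos\alpha\eta\). Put \(\eta'=\eta-\epsilon\eta^2\). By \eqref{eq:packet}, \(|\varphi'(t+\ii\eta)|\le C\Omega e^{-\eta'\Omega}\gamma(t+d)\) for large \(\Omega\). Shifting the convolution integral to \(\im t=\eta\) yields
\[
|\varphi'*k|\le C\Omega e^{-\eta'\Omega}\,(\gamma*k).
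\]
The likelihood ratio of \(T\) under \(P+\mu\) and \(P\) is thus within \(C\Omega^{-1}e^{-\eta'\Omega}\) of 1. For \(\Omega=\log N/(2\eta')\), the divergence is \(o(1/N)\), and so
\[
\mathcal{R}_N\ge c(\log N)^{-2}N^{-\theta/(2\eta')}.
\]
Letting \(\epsilon\to0\), \(\theta\downarrow\theta_*\) and \(\eta\uparrow\eta_*\) gives the exponent in \eqref{eq:angles}.
\end{proof}

\section{Approximating VIF At The Optimal Rate}
\subsection{Continuation to Complex SNR}
In this subsection \(M=1\), and \(m'=\partial_zm\). To continue \eqref{eq:J} to complex \(s\), we need a contour that avoids the zeros of \(m\) at every SNR.

For \(z,s>0\), let \(x\) maximize the exponent in \eqref{eq:m}, let \(w\) be the maximum, and let \(\rho=sx^{2-p}\). Put \(\kappa=2/q\) and \(\nu=1-\kappa=1/\alpha-1\). Direct calculation gives
\begin{equation}\label{eq:coords}
\begin{gathered}
\Psi(\rho):=\rho(\rho+\kappa)^\nu=s(2w)^\nu,\\
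x^p=\frac{2w}{\rho+\kappa},\qquad z=x^{p-1}(1+\rho),\qquad\frac{\partial z}{\partial w}=\frac1x,\\
H:=\frac{z^2}{2s}-w=\frac{w}{\Lambda(\rho)},\quad\Lambda(\rho):=\frac{\alpha\rho(\rho+\kappa)}{\rho+\alpha}.
\end{gathered}
\end{equation}
We will use \(w\) as the variable of integration. The next lemma lets us define \(\rho,x,z\) for complex \((w,s)\) by \eqref{eq:coords}.

\begin{lemma}\label{lem:map}
The inverse \(\rho=\Psi^{-1}(\zeta)\) extends holomorphically to \(|\arg\zeta|<\pi\), and preserves the upper half-plane. For \(\Theta<\pi\), let \(\mathcal{K}\) be the image of \(0\le\arg\zeta\le\Theta\). On \(\mathcal{K}\), we have \(|\rho+t|\asymp1+|\rho|\) for each fixed \(t>0\), and \(0\le\arg\Lambda\le\Theta'\) for some \(\Theta'<\pi\).
\end{lemma}
\begin{proof}
The function \(\Psi^\alpha=\rho^\alpha(\rho+\kappa)^{1-\alpha}\) is the Schwarz--Christoffel map of the upper half-plane onto that half-plane minus a segment from 0 of argument \(\alpha\pi\) \cite{zipper}. This and reflection give the inverse. Since \(\rho\to0\) as \(\zeta\to0\), and \(\rho\to\infty\) as \(\zeta\to\infty\), the closure of \(\mathcal{K}\) avoids \((-\infty,0)\). The estimate for \(|\rho+t|\) follows.

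Up to a real additive constant, \(\Lambda/\alpha\) equals \((\rho+\alpha)+(1-\alpha)^2/(\rho+\alpha)\). Thus, \(\im\rho>0\) implies \(\im\Lambda>0\) unless \(|\rho+\alpha|\le1-\alpha\), which is equivalent to \(\nu|\rho|\ge|\rho+\kappa|\).

In that case, consider the triangle with vertices \(0,-\kappa,\rho\). Its angles \(\beta_0=\pi-\arg\rho\) and \(\beta_1=\arg(\rho+\kappa)\) satisfy \(\beta_1>\beta_0\). By the law of sines, \(\beta_1/\beta_0>\sin\beta_1/\sin\beta_0\ge1/\nu\). Hence, \(\arg\Psi=\pi-\beta_0+\nu\beta_1>\pi\), and \(\rho\notin\mathcal{K}\).

So \(0\le\arg\Lambda<\pi\) on \(\mathcal{K}\). The bound is uniform by compactness, since \(\Lambda\sim c\zeta\) at 0 and \(\Lambda\sim\alpha\zeta^\alpha\) at infinity.
\end{proof}

\begin{lemma}\label{lem:path}
(i) If \(w>0\) and \(|\arg s|<\pi\), then \(m(z,s)\ne0\). (ii) For \(\chi<\pi/2\), there is an \(R\) such that, uniformly for \(\rho\in\mathcal{K}\), \(|w|\ge R\) and \(|\arg w|\le\chi\),
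\[
|m|\asymp|x||w|^{-1/2}e^{\re w},\qquad|m'/m-x|\le C|x||w|^{-1/2}.
\]
\end{lemma}
\begin{proof}
(i) By symmetry, it suffices to treat \(\vartheta=\arg s\in(0,\pi)\). On the sector \(\mathcal{S}=\{-\vartheta/2<\arg\xi<0\}\), put
\[
V=s\xi^2/2+\xi^p/p,\quad V_1=V-z\xi,\quad V_2=V+z\xi.
\]
Then \(m\) is the integral of \(e^{-V_1}+e^{-V_2}\) along the lower edge of \(\mathcal{S}\). We will move both terms to paths of steepest descent.

By \eqref{eq:coords}, \(p\arg x=-\arg(\rho+\kappa)<0\) and \(\vartheta+2\arg x=\arg\rho-\arg(\rho+\kappa)>0\). So \(x\in\mathcal{S}\), and \(z=\int_0^wdw/x\) satisfies \(0<\arg z<\vartheta/2\). On \(\overline{\mathcal{S}}\setminus\{0\}\), we have \(0<\arg V''<\vartheta\). Hence, \(V'\) is injective on the convex set \(\overline{\mathcal{S}}\), and \(x\) is the only critical point of \(V_1\), with \(V_1(x)=-w\). The function \(V_2\) has none, since the three terms of \(V_2'\) lie in an angle of opening at most \(\vartheta\).

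Follow the two arcs from \(x\) on which \(V_1\) is real and increasing, and such an arc from 0 for \(V_2\). The first two start in the directions \(\pm e^{\ii\beta}\), with \(\beta=-\frac12\arg V''(x)\). The third starts in the direction \(e^{\ii\beta}\), with \(\beta=-\arg z\). Continue to denote the direction of travel by \(\pm e^{\ii\beta}\). Then \(V_j'=\pm|V_j'|e^{-\ii\beta}\), and differentiation in arclength gives
\[
\dot\beta=-|V''/V_j'|\sin(\arg V''+2\beta).
\]
This is negative at \(\beta=0\) and positive at \(\beta=-\vartheta/2\). So \(e^{\ii\beta}\in\mathcal{S}\) for as long as the arc stays in \(\mathcal{S}\).

The two arcs with the plus sign therefore remain in \(\mathcal{S}\) and go to infinity, where \(\im V_j=0\) forces \(\arg\xi\to-\vartheta/2\). The remaining arc reaches the boundary of \(\mathcal{S}\), at a point where
\[
\im V_1=0,\quad\im V_1'\le0,\quad\im(e^{-\ii\vartheta/2}V_1')\ge0.
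\]
But \(\im V_1\) vanishes at 0, is strictly convex along the upper edge, and is strictly concave along the lower edge. So this point must be the origin.

By Cauchy's theorem, \(m\) is the integral of a positive function times \(d\xi\) along the three arcs, oriented away from 0. Every \(d\xi\) points into \(\mathcal{S}\), whose opening is less than \(\pi/2\). Thus, \(|m|\) is at least \(1/\sqrt2\) times the integral of the modulus, proving (i).

(ii) Reflect the arc of \(V_2\) through 0, join the arcs, and substitute \(\xi=xr\). This gives a path \(\Gamma_\rho\) depending only on \(\rho\), which we take to be the real line when \(\rho>0\). We obtain
\begin{equation}\label{eq:laplace}
\begin{split}
m&=xe^w\int_{\Gamma_\rho}e^{-w\Phi}dr,\\
m'-xm&=x^2e^w\int_{\Gamma_\rho}(r-1)e^{-w\Phi}dr.
\end{split}
\end{equation}
Here \(\Phi\) does not depend on \(w\), and increases from 0 along the path on both sides of \(r=1\). For fixed \(\rho\), \eqref{eq:laplace} extends to \(\re w>0\) by analytic continuation. Near \(r=1\),
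\[
\Phi(r)=\frac{\rho(r-1)^2+2(r^p/p-r+1/q)}{\rho+\kappa}.
\]
By Lemma \ref{lem:map}, these functions are uniformly bounded on \(|r-1|<1\), and \(|\Phi''(1)|=2|\rho+p-1|/|\rho+\kappa|\asymp1\). So, for a fixed small \(\delta>0\), Laplace's method applies uniformly to the part \(\Phi\le\delta\). Its contributions to the two integrals have modulus \(\asymp|w|^{-1/2}\) and \(O(|w|^{-1})\).

To bound the rest, note that \(m/x\) is bounded on \(\mathcal{K}\) when \(w=1\). As \(\rho\to0\), this follows from the continuity of \(m\) at \(s=0\). As \(\rho\to\infty\), it follows from \(sx^2\to2\), \(z^2/s\to2\), and
\begin{equation}\label{eq:Q}
m=s^{-1/2}Q(y,u),\qquad y=z/\sqrt s,\quad u=s^{-\alpha},
\end{equation}
where \(Q(y,u)=\int_{\mathbb{R}}e^{y\xi-\xi^2/2-u|\xi|^p/p}d\xi\) is entire. The last step of (i) now gives \(\int e^{-\Phi}|dr|\le C\), and hence \(|r-1|\le Ce^{\Phi(r)}\) on the path. So the part \(\Phi>\delta\) contributes \(O(e^{-\delta\re w})\) to both integrals.
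\end{proof}

\begin{theorem}\label{th:sector}
Let \(M=1\) and \(1/2<\alpha<1\). Then \(J\) has a bounded holomorphic extension to \(|\arg s|<\theta\) for every \(\theta<\theta_*\), and for no \(\theta>\theta_*\).
\end{theorem}
\begin{proof}
An extension beyond \(\theta_*\) would contradict Lemma \ref{lem:packet}, on shifting the contour in \eqref{eq:pair}.

Let \(\theta<\theta_*=\pi-\nu\pi/2\). Apply Lemma \ref{lem:map} with \(\Theta=\theta+\nu\pi/2\), and choose \(\chi\in(0,\pi/2)\) with \(\chi>\Theta'-\pi/2\). Let \(0\le\arg s\le\theta\). On the ray \(\arg w=\chi\), we have \(\arg H\in[\chi-\Theta',\chi]\). Since also \(|\rho|^{1/\alpha}\le C|s||w|^\nu\),
\begin{equation}\label{eq:decay}
\re H\asymp|H|\asymp|w/\rho|\ge c|w/s|^\alpha.
\end{equation}

Take \(R\) from Lemma \ref{lem:path}. We integrate
\[
\Xi\,dz=c_0s^{-1/2}e^{-H-w}m\cdot s\Big(\frac{m'}{m}-\frac zs\Big)^2\frac{dw}{x}
\]
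along \([0,R]\), then along the arc to \(Re^{\ii\chi}\), and then along the ray to infinity. By Lemma \ref{lem:path}, this contour meets no pole.

For \(|w|\ge R\) and \(0\le\arg w\le\chi\), combine Lemma \ref{lem:path} with \(|sx^2|\le C|w|\) and \(|s||x-z/s|^2=|x^p/\rho|\le C|H|\). This gives
\begin{equation}\label{eq:ray}
|\Xi\,dz|\le C|sw|^{-1/2}(1+|H|)e^{-\re H}|dw|.
\end{equation}
By \eqref{eq:decay}, the ray contributes \(O(1)\), uniformly in \(s\).

Consider the finite part of the contour when \(|s|\ge s_0\), for any fixed \(s_0>0\). In the variables of \eqref{eq:Q},
\[
\Xi\,dz=c_0s^{-1/2}e^{-y^2/2}\frac{(\partial_yQ-yQ)^2}{Q}\,dy.
\]
Here \(|sx^2|\asymp|w|\min(1,|\rho|)\ge c|w|^{2/p}\), so \(|dy|\le C|w|^{-1/p}|dw|\). Thus, the path in \(y\) has bounded length, and \((y,u)\) ranges over a bounded set on which \(Q\neq0\). Any further limit point of this set has \(u=0\) or \(y=0\). In the first case, \(Q=\sqrt{2\pi}e^{y^2/2}\ne0\). In the second, \(m(0,s)\ne0\) by Hurwitz's theorem, on letting \(w\downarrow0\) in Lemma \ref{lem:path}(i). So \(|Q|\ge c\), and this part contributes \(O(1)\).

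As \(s\to0\), we have \(z=(1+o(1))(qw)^{1/q}\) uniformly on \(|w|\le R\), \(0\le\arg w\le\chi\). By Lemma \ref{lem:zeros}(ii), \(|m|\ge c\) on this set for small \(s\). We may then replace the finite part by the segment \([0,Re^{\ii\chi}]\), where \(\re H\asymp|H|\asymp|w|^{2/q}/|s|\). Its contribution is at most
\[
C|s|^{-1/2}\int_0^\infty r^{-1/p}e^{-cr^{2/q}/|s|}dr=O(1).
\]

The contour integral is therefore bounded and continuous on \(0\le\arg s\le\theta\), and holomorphic inside. For \(s>0\), we have \(H\sim c(w/s)^\alpha\) as \(w\to\infty\). So \eqref{eq:ray} lets us return the contour to the positive axis, where the integral is \(J(s)/2\). Schwarz reflection completes the proof.
\end{proof}

\subsection{The Estimator}
\begin{proof}[Proof of the upper bounds in Theorem \ref{th:main}]
Let \(F(t)=I(e^t)\) and \(0<\theta<\theta'<\theta_*\). By \eqref{eq:immse} and Theorem \ref{th:sector}, \(F'\) is bounded and holomorphic on \(|\im t|\le\theta'\). The same holds for \(\alpha=1\) and any \(M\), where \(I(s)=\frac12\log\det(\mathbf{I}+s\bS)\) and \(\theta_*=\pi\).

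On the real line, \(|F'(t)|\le Ce^t\). The Phragm\'en--Lindel\"of principle, applied in each half of the strip, gives
\[
\log|F'(t)|\le C+(1-|\im t|/\theta')\re t.
\]
Put \(\sigma=(1-\theta/\theta')/2\). Then \(e^{-\sigma t}F(t)\) decays exponentially at both ends of the strip \(|\im t|\le\theta\). By Fourier inversion,
\[
I(s)=\int_{\mathbb{R}}s^{\sigma+\ii\omega}\hat F(\omega)\,d\omega,\qquad|\hat F(\omega)|\le Ce^{-\theta|\omega|}.
\]
The Mellin transform of \(\norm{\mathbf{X}}^2\) is
\[
G(\zeta)=\E\norm{\mathbf{X}}^{2\zeta}=p^{\zeta/\alpha}\,\frac{\Gamma((M+2\zeta)/p)}{\Gamma(M/p)}.
\]
It has no zeros, and \(|G(\sigma+\ii\omega)|=e^{-(\eta_*+o(1))|\omega|}\) by Stirling's formula. Define
\[
\ell(T)=\int_{-\Omega}^{\Omega}\frac{T^{\sigma+\ii\omega}\hat F(\omega)}{G(\sigma+\ii\omega)}\,d\omega,\qquad
\widehat{\VIF}=\frac{\sum_i\ell(\tau T_i)}{\sum_i\ell(T_i)},
\]
with the ratio clipped to \([0,1]\), and set to 0 if it is undefined. Since \(\E I(S)\ge I(1)/2\), it suffices to bound the errors of the two sample means. We have \(\E[\ell(T)|S]=I(S)+O(S^\sigma e^{-\theta\Omega})\), and likewise for \(\tau T\). Also, \(\E T^{2\sigma}\le C\) on \(\mathcal{P}\).

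If \(\alpha>2/3\), choose \(\theta>\eta_*\) and \(\Omega=\infty\). Both means are then unbiased, and \(|\ell(T)|\le CT^\sigma\). So the error is \(O(N^{-1/2})\).

If \(\alpha\le2/3\), the error is at most
\[
Ce^{-\theta\Omega}+N^{-1/2}e^{(\eta_*-\theta+o(1))\Omega}.
\]
Taking \(\Omega=\log N/(2\eta_*)\) and letting \(\theta\uparrow\theta_*\) gives the exponent in \eqref{eq:angles}.
\end{proof}

\section{Conclusion and Discussion}
We have shown that relaxing the GSM model has a statistical cost. For \(1/2<\alpha<2/3\), no sharpening of the bounds or of the moment matching in \cite{vb}, combined with any fitting algorithm, can recover the worst-case rate \(N^{-1/2}\). The exponent in the lower bound tends to \(1/4\) as the shape approaches the Laplacian value \(1/2\). For scalar coefficients, both the exponent and the threshold \(2/3\) are exact. When \(2/3<\alpha<1\), scalar VIF can be estimated without fitting the multipliers, by averaging one fixed function of the coefficients.

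These results are asymptotic, and we have not estimated the image size at which the slower rate becomes visible. We also have no matching upper bound for \(M>1\) when \(\alpha<1\), since Lemmas \ref{lem:zeros}(ii) and \ref{lem:path} are one-dimensional. The shapes \(\alpha>1\) and \(\alpha\le1/2\) are not treated. In the latter range the moment generating function is no longer entire, so a different argument is needed.

\begin{thebibliography}{99}
\bibitem{gsm} M. J. Wainwright and E. P. Simoncelli, ``Scale mixtures of Gaussians and the statistics of natural images,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol. 12, 1999.
\bibitem{vif} H. R. Sheikh and A. C. Bovik, ``Image information and visual quality,'' \emph{IEEE Trans. Image Process.}, vol. 15, 2006.
\bibitem{ggsm} P. Gupta, A. K. Moorthy, R. Soundararajan, and A. C. Bovik, ``Generalized Gaussian scale mixtures: A model for wavelet coefficients of natural images,'' \emph{Signal Process.: Image Commun.}, vol. 66, 2018.
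\bibitem{vb} A. K. Venkataramanan and A. C. Bovik, ``Quality modeling under a relaxed natural scene statistics model,'' arXiv:2311.15437, 2023.
\bibitem{bg} D. Belomestny and A. Goldenshluger, ``Nonparametric density estimation from observations with multiplicative measurement errors,'' arXiv:1709.00629, 2017.
\bibitem{bcj} S. Brenner Miguel, F. Comte, and J. Johannes, ``Linear functional estimation under multiplicative measurement errors,'' arXiv:2111.14920, 2021.
\bibitem{gwsv} D. Guo, Y. Wu, S. Shamai, and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{zhang} Y. Zhang, ``Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity,'' arXiv:2609.15048, 2026.
\bibitem{mmse} ``A counterexample to the MMSE conjecture,'' arXiv:2612.27963, 2026.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
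\bibitem{gomez} E. G\'omez-S\'anchez-Manzano, M. A. G\'omez-Villegas, and J. M. Mar\'in, ``Multivariate exponential power distributions as mixtures of normal distributions with Bayesian applications,'' \emph{Commun. Statist. Theory Methods}, vol. 37, 2008.
\bibitem{ajr} S. Asmussen, J. L. Jensen, and L. Rojas-Nandayapa, ``On the Laplace transform of the lognormal distribution,'' \emph{Methodol. Comput. Appl. Probab.}, vol. 18, 2016.
\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{zipper} D. E. Marshall and S. Rohde, ``Convergence of a variant of the zipper algorithm for conformal mapping,'' \emph{SIAM J. Numer. Anal.}, vol. 45, 2007.
\end{thebibliography}

\end{document}
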